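# THE EXACT SUP-NORM RISK OF PROPER AND SMOOTH ESTIMATORS ON PERIODIC SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

A function on the circle is observed in Gaussian white noise. It belongs to an $L_2$-Sobolev class of known radius and known smoothness $\beta>1/2$, and the risk is the $p$th root of the $p$th moment of the sup-norm error, $p\ge1$. We find the exact asymptotics of the minimax risk over proper estimators, that is, estimators with values in the class. It exceeds the unrestricted minimax risk by an explicit factor strictly between $\sqrt2$ and $2$. More generally, we find the exact constant when the Sobolev seminorm of the estimator may exceed that of the function by a given power of the noise level. These constants fill the interval between the upper and lower bounds of Tsybakov (1998). His upper bound is exact for estimators that are, with probability tending to one, at least as smooth as the function.

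*Key words and phrases.* Gaussian white noise, Sobolev class, sup-norm, proper estimator, de-noising, exact constants.

**1. Introduction.** Exact constants for the sup-norm minimax risk were first obtained on Hölder classes [Korostelev (1993), Donoho (1994)]. They were later extended to densities, anisotropic classes and random designs [Korostelev and Nussbaum (1999), Bertin (2004), Gaïffas (2007)]. For a Sobolev class $W_\beta$, Theorem 2 of Tsybakov (1998) gives

$$
(1/2+o(1))\,\psi_\varepsilon\le \inf_T\mathcal R_p(T)\le(1+o(1))\,\psi_\varepsilon , \tag{1.1}
$$

where $\mathcal R_p$ is the maximal risk and $\psi_\varepsilon$ is an explicit function of the noise level $\varepsilon$. The gap in (1.1) accounts for the factor 2 between his bounds on the loss of efficiency under adaptation. The exact constant in the related testing problem is due to Lepski and Tsybakov (2000).

We ask how far the upper bound in (1.1) can be improved by an estimator that is itself smooth. The simplest requirement is that the estimator take values in $W_\beta$. It is met by least squares over $W_\beta$ and by the posterior mean of every prior on $W_\beta$. Under $L_2$ loss this requirement is free, because projection on a closed convex set does not increase the error. In sup-norm, projection may double the error. A stronger requirement is that the estimate be at least as smooth as the true function. This is a version, with constant one, of the de-noising property of Donoho (1995).

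We determine the best constant in front of $\psi_\varepsilon$ in three cases.

(1) For estimators at least as smooth as the function, it is $1$.

(2) For estimators with values in $W_\beta$, it is

$$
C_\beta=\max\Big\{(2\beta)^{-(2\beta-1)/4\beta},\ \sqrt{(1+\nu_\beta)/2}\Big\},
$$

where $\nu_\beta$ is the relative depth of the deepest negative lobe of the smoothing spline kernel.

(3) For estimators whose Sobolev seminorm exceeds that of the function by at most $\varepsilon^{-\kappa/2\beta}$, it is an explicit continuous function of $\kappa$, which decreases from $1$ to $1/2$.

Thus the lower bound in (1.1) can be reached, but only at the cost of a Sobolev seminorm that grows like a power of $1/\varepsilon$ when the data are pure noise. To our knowledge, the exact sup-norm risk on Sobolev classes under such restrictions has not been found before. A constant gap between proper and improper procedures is known in a different problem, agnostic density estimation from a finite list [Bousquet, Kane and Moran (2019)]. Here the gap occurs for a convex, correctly specified model.

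The proofs use several known ideas. The spline estimators and the extremal peak come from Tsybakov (1998), and the link with optimal recovery from Donoho (1994). Minimizing roughness under constraints on residuals goes back to Nemirovskii (1985); see also Davies and Kovac (2001) and Grasmair, Li and Munk (2018). That the noise is small on the support of a sparse signal is familiar in sequence models [see, for example, Ndaoud (2019)]. Truncation of likelihood ratios is standard in detection theory [Ingster and Suslina (2003)]. The new steps are a residual constraint that depends on the distance to the rough part of a candidate function, and a sharp count, at every spatial scale, of the oscillations that an accurate estimator must make.

**2. The model and definitions.** We observe

$$
dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],
$$

where $W$ is a standard Wiener process and $0<\varepsilon<1$. The numbers $\beta>1/2$ and $L>0$ are fixed and known. For a continuous periodic function with complex Fourier coefficients $f_k$, put

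$$
|f|_\beta^2=\sum_{k\in\mathbb Z}|2\pi k|^{2\beta}|f_k|^2,\qquad W_\beta=\{f:\ |f|_\beta\le L\}.
$$

An estimator is a measurable function of $Y$ with values in the continuous periodic functions. Its maximal risk is

$$
\mathcal R_p(T)=\sup_{f\in W_\beta}\big(E_f\|T-f\|_\infty^p\big)^{1/p}.
$$

DEFINITION 1. An estimator is *proper* if all its values belong to $W_\beta$.

DEFINITION 2. Let $-\infty\le\kappa<\infty$. A family of estimators $T_\varepsilon$ has *roughness at most* $\kappa$ if

$$
\lim_{\varepsilon\to0}\ \sup_{f\in W_\beta}P_f\big(|T_\varepsilon|_\beta>|f|_\beta+\varepsilon^{-\kappa/2\beta}\big)=0 .
$$

For $\kappa=-\infty$ the term $\varepsilon^{-\kappa/2\beta}$ is read as $0$. This is case (1) above.

Set

$$
a=\frac{2\beta-1}{4\beta},\qquad 
\psi_\varepsilon=\frac{L^{1/2\beta}}{\sqrt{\sin(\pi/2\beta)}}\left(\frac{2\varepsilon^2\log(1/\varepsilon)}{\beta(2\beta-1)}\right)^{a}.
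$$

This is the factor $\psi_{\beta,1}$ of Tsybakov (1998). Finally, let

$$
G(z)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{i\xi z}}{1+|\xi|^{2\beta}}\,d\xi,\qquad
\nu_\beta=-\frac{\inf_zG(z)}{G(0)},\qquad d_\beta=\sqrt{\frac{1+\nu_\beta}{2}} .
$$

For $\beta=2$, $G$ is the equivalent kernel of Silverman (1984). The function $(1+|\xi|^{2\beta})^{-1}$ and its second derivative are integrable, so

$$
|G(z)|\le C/(1+z^2). \tag{2.1}
$$

Also $|G(z)|<G(0)$ for $z\neq0$. Hence $0\le\nu_\beta<1$.

**3. Exact risk and the cost of smoothness.**

THEOREM 1. *Let $\beta>1/2$, $L>0$ and $p\ge1$. Then*

$$
\lim_{\varepsilon\to0}\ \psi_\varepsilon^{-1}\inf_{T\ \mathrm{proper}}\mathcal R_p(T)=C_\beta=\max\{(2\beta)^{-a},\,d_\beta\}.
$$

*The limit is unchanged if properness is relaxed to $|T|_\beta\le L_\varepsilon$, where $L\le L_\varepsilon=\varepsilon^{-o(1)}$.*

The constant $C_\beta$ is the value at $\kappa=0$ of the continuous nonincreasing function

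$$
\Lambda(\kappa)=\begin{cases}
1,&\kappa\le1-2\beta,\\[4pt]
\max\Big\{\Big(\dfrac{1-\kappa}{2\beta}\Big)^{a},\ \dfrac1{\sqrt2}\Big(1-\dfrac{\kappa}{2\beta-1}\Big)^{a},\ d_\beta\Big\},&1-2\beta\le\kappa\le0,\\[10pt]
\max\Big\{\Big(\dfrac{1-\kappa}{2\beta}\Big)^{a},\ d_\beta(1-\kappa)^a,\ \dfrac12\Big\},&0\le\kappa\le1,\\[8pt]
1/2,&\kappa\ge1 .
\end{cases}
$$

THEOREM 2. *Let $\beta>1/2$, $L>0$ and $-\infty\le\kappa<\infty$.*

(i) *There is a family $T^*_\varepsilon$ of roughness at most $\kappa$ such that, for every $p>0$,*

$$
\limsup_{\varepsilon\to0}\psi_\varepsilon^{-1}\mathcal R_p(T^*_\varepsilon)\le\Lambda(\kappa).
$$

*If $\kappa\le0$, these estimators can be chosen proper.*

(ii) *If $P_0(|T_\varepsilon|_\beta\le\varepsilon^{-\kappa/2\beta})\to1$, then, for every $p\ge1$,*

$$
\liminf_{\varepsilon\to0}\psi_\varepsilon^{-1}\mathcal R_p(T_\varepsilon)\ge\Lambda(\kappa).
$$

*The lower bound $1/2$ holds for every family of estimators.*

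Parts (i) and (ii) are proved in Sections 5 and 6. Part (ii) restricts the estimator only at $f=0$. Theorem 1 follows from (i) with $\kappa=0$ and from (ii) with $\kappa\downarrow0$.

By Theorem 2, the ratio of the proper minimax risk to the unrestricted one tends to $2C_\beta$. Let us evaluate it. If $\beta\le1$, then

$$
(1+|\xi|^{2\beta})^{-1}=\int_0^\infty e^{-s}e^{-s|\xi|^{2\beta}}ds
$$

is a characteristic function, and so $\nu_\beta=0$. If $\beta>1$, it equals $1+o(\xi^2)$ near zero, which is impossible for the characteristic function of a density. So $\nu_\beta>0$ in this case. The term $(2\beta)^{-a}$ decreases in $\beta$. It equals $2^{-1/4}$ at $\beta=1$ and $3^{-1/3}<2^{-1/2}$ at $\beta=3/2$. Therefore

$$
\sqrt2<2C_\beta<2,\qquad C_\beta=(2\beta)^{-a}\ \ (\beta\le1),\qquad C_\beta=d_\beta\ \ (\beta\ge3/2).
$$

For $\beta=2$ we have $G(z)=\frac12e^{-|z|/\sqrt2}\sin(|z|/\sqrt2+\pi/4)$, whence $\nu_2=e^{-\pi}$. Thus

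$$
2C_1=2^{3/4}\approx1.682,\qquad 2C_2=\sqrt{2(1+e^{-\pi})}\approx1.444,\qquad \lim_{\beta\downarrow1/2}2C_\beta=2 .
$$

The last relation shows that the factor 2 given by projection cannot be reduced uniformly over Sobolev classes.

REMARK 1. The terms of $\Lambda$ come from different least favorable signals. The term $((1-\kappa)/2\beta)^a$ comes from an isolated peak of unknown sign. The terms with $d_\beta$ come from a peak next to a trough. The term with $1/\sqrt2$ comes from a peak and a trough far apart. All of them are needed: for $\beta=2$, the formula for $\Lambda$ on $[-3,1]$ changes at $\kappa\approx-1.25,\ -0.17,\ 0$ and $0.62$.

REMARK 2. The smallest roughness compatible with asymptotic efficiency is $\kappa=1-(2C_\beta)^{-1/a}>0$. For $\beta=1$, an efficient estimator can satisfy $\|T'\|_2\le\|f'\|_2+\varepsilon^{-s}$ with probability tending to one, uniformly on $W_1$, if and only if $s\ge7/16$.

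REMARK 3. The exact adaptive normalization in Theorem 1 of Tsybakov (1998) is $((p+2)/2)^a\psi_\varepsilon$. For fixed $\beta$ and $p\ge1$, its ratio to the best risk at roughness $\kappa$ tends to $((p+2)/2)^a/\Lambda(\kappa)$. If we then let $\beta\to\infty$, the cases $\kappa=-\infty$ and $\kappa=1$ give the two sides of his inequality (3.16). We do not study adaptation under a roughness constraint, and we do not claim (ii) for $p<1$.

**4. Lemmas.** Define $N>1$ by $L^2N^{-2\beta}=2\varepsilon^2\log N$, so that $N=\varepsilon^{-1/\beta+o(1)}$. Write $f(t)=LN^{1/2-\beta}g(Nt)$. The model becomes

$$
dX(x)=g(x)\,dx+\sigma\,dB(x),\qquad x\in\mathbb T=\mathbb R/N\mathbb Z,\qquad \sigma^2=\frac1{2\log N},
$$

where $B$ is a standard Wiener process. If $g(x)=\sum g_ke^{i\xi_kx}$ with $\xi_k=2\pi k/N$, put $|g|_\beta^2=N\sum|\xi_k|^{2\beta}|g_k|^2$. The class $W_\beta$ becomes $\mathcal W=\{g:|g|_\beta\le1\}$. The excess allowed in Definition 2 becomes $N^{\kappa/2+o(1)}$. Since $G(0)=1/(2\beta\sin(\pi/2\beta))$, the factor $\psi_\varepsilon$ becomes $\omega+o(1)$, where

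$$
\omega^2=2\beta(2\beta-1)^{-2a}G(0).
$$

We work in this scale from now on. Distance on $\mathbb T$ is written $|x-y|$, and $\rho=\log N$. Positive constants $c,C$ may depend on fixed parameters, but not on $N$ or $g$.

For $t>0$ let $\mu_k=(1+|t\xi_k|^{2\beta})^{-1}$. By Poisson summation,

$$
K_t(z):=\frac1N\sum_k\mu_ke^{i\xi_kz}=\frac1t\sum_{j\in\mathbb Z}G\Big(\frac{z+jN}{t}\Big). \tag{4.1}
$$

Put $S_tg=K_t*g$. The spline estimator is $\hat g_t=K_t*dX=S_tg+Z_t$, where $Z_t$ is a centered stationary Gaussian process.

For a finite linear combination $\ell$ of point evaluations, define

$$
b_t(\ell)=\sup_{g\in\mathcal W}|\ell(g-S_tg)|,\qquad v_t^2(\ell)=\sigma^{-2}\operatorname{Var}(\ell Z_t).
$$

We write $\ell_xg=g(x)$ and $\ell_{xy}g=g(x)-g(y)$, and abbreviate $b_t=b_t(\ell_x)$, $v_t=v_t(\ell_x)$. With $\lambda_k=\ell(e^{i\xi_k\cdot})$, Parseval's identity gives

$$
v_t^2(\ell)=\frac1N\sum\mu_k^2|\lambda_k|^2,\qquad b_t^2(\ell)=\frac{t^{2\beta}}N\sum\mu_k(1-\mu_k)|\lambda_k|^2 .
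$$

Consequently,

$$
t^{-2\beta}b_t^2(\ell)+v_t^2(\ell)=\frac1N\sum\mu_k|\lambda_k|^2. \tag{4.2}
$$

In particular, $b_t^2\le Ct^{2\beta-1}$ and $v_t^2\le C/t$ for $t\le N$, with $C$ depending only on $\beta$.

LEMMA 1. *Fix $q>0$ and let $t=t(q):=(q/(2\beta-1))^{1/2\beta}$. Uniformly in $x$ and $y$,*

$$
b_t(\ell)+\sqrt q\,v_t(\ell)\le o(1)+\begin{cases}\omega q^a,&\ell=\ell_x,\\ 2d_\beta\,\omega q^a,&\ell=\ell_{xy},\\ \sqrt2\,\omega q^a,&\ell=\ell_{xy},\ |x-y|\ge\rho.\end{cases}
$$

PROOF. By the Cauchy–Schwarz inequality, the square of the left side is at most $t^{2\beta}+q$ times (4.2). The right side of (4.2) equals $K_t(0)$ for $\ell_x$ and $2(K_t(0)-K_t(x-y))$ for $\ell_{xy}$. By (2.1) and (4.1), $K_t(z)=t^{-1}G(z/t)+o(1)$ uniformly in $|z|\le N/2$. Finally, $(t^{2\beta}+q)G(0)/t=\omega^2q^{2a}$. □

LEMMA 2. *Let $0<t\le N$ and $|g|_\beta<\infty$, and let the points $x_i$ be at mutual distances at least $t$. Then*

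$$
\sum_i|(g-S_tg)(x_i)|^2\le Ct^{2\beta-1}|g|_\beta^2, \tag{4.3}
$$

$$
\|g-S_tg\|_\infty^2\le Ct^{2\beta-1}\big(|g|_\beta^2-|S_tg|_\beta^2\big), \tag{4.4}
$$

$$
|S_tg(x)-S_tg(y)|\le\|g\|_\infty\,\varpi(|x-y|/t). \tag{4.5}
$$

*Here $C$ and the nondecreasing function $\varpi$ depend only on $\beta$, and $\varpi(0+)=0$.*

PROOF. For $\ell=\sum c_i\ell_{x_i}$, (4.2) gives

$$
b_t^2(\ell)\le t^{2\beta}\sum_{i,j}c_ic_jK_t(x_i-x_j)\le Ct^{2\beta-1}\sum c_i^2,
$$

because $\sum_j|K_t(x_i-x_j)|\le C/t$ by (2.1) and (4.1). Duality yields (4.3). The Cauchy–Schwarz inequality bounds the left side of (4.4) by

$$
t^{2\beta}K_t(0)\cdot N\sum(1-\mu_k)|\xi_k|^{2\beta}|g_k|^2,
$$

and $1-\mu_k\le1-\mu_k^2$. In (4.5), take for $\varpi$ the $L_1$ modulus of continuity of $G$. □

The remaining lemmas are proved in the Appendix. Lemmas 3 and 4 say that an oscillation on an arc of length $H$ costs about $H^{1-2\beta}$ in squared seminorm. We write $\operatorname{osc}_IT=\max_IT-\min_IT$. Arcs are called disjoint if their interiors are disjoint.

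LEMMA 3. *For $K,\delta>0$ there is $c>0$ with the following property. If $\|T\|_\infty\le K$ and $\operatorname{osc}_IT\ge\delta$ for each of $n$ disjoint arcs $I$ of length $H\le cN$, then $|T|_\beta^2\ge cnH^{1-2\beta}$.*

LEMMA 4. *Let $K,r,\delta>0$. Let $\overline u,\underline u$ be continuous, bounded by $K$ in absolute value, and such that $\overline u-\underline u\le2r$. Call an arc a* conflict *if its endpoints can be labelled $x,y$ so that $\overline u(x)-\underline u(y)>2r$. Let $\Gamma$ be the supremum of $\sum|I|^{1-2\beta}$ over finite families of disjoint conflicts $I$. Then there is a smooth function $w$ with*

$$
\overline u-r-\delta\le w\le\underline u+r+\delta,\qquad |w|_\beta^2\le C(\beta,K,r,\delta)\,\Gamma .
$$

LEMMA 5. *Fix $t,\delta>0$ and $q\ge0$. There is $\eta>0$ such that, for large $N$ and all arcs $I,J$ of length at most one,*

$$
P\big(|\ell Z_t|>\sqrt q\,v_t(\ell)+\delta\ \text{ for some }\ell\in\{\ell_x,\ell_{xy}:x\in I,\ y\in J\}\big)\le N^{-q-\eta}.
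$$

*Every moment of $\|Z_t\|_\infty$ stays bounded as $N\to\infty$.*

On the real line, $|\varphi|_\beta$ denotes the $L_2$-norm of the derivative of order $\beta$, defined by the Fourier transform. For large $N$, a compactly supported function is also regarded as a function on $\mathbb T$.

LEMMA 6. *For $q,\eta>0$ there are $\varphi,\varphi^\circ\in C_c^\infty(\mathbb R)$, both satisfying $\|\cdot\|_2^2<q$ and $|\cdot|_\beta<1$, such that*

$$
\varphi(0)>\omega q^a-\eta,\qquad \operatorname{osc}_{\mathbb R}\varphi^\circ>2d_\beta\,\omega q^a-\eta .
$$

*For any $\varphi\in C_c^\infty(\mathbb R)$, its seminorm on $\mathbb T$ tends to its seminorm $|\varphi|_\beta$ on $\mathbb R$. The squared seminorm of $\varphi(\cdot-x)-\varphi(\cdot-y)$ on $\mathbb T$ tends to $2|\varphi|_\beta^2$ as $N\to\infty$ and $|x-y|\to\infty$.*

LEMMA 7. *Fix $\varphi\in C_c^\infty(\mathbb R)$ with $\|\varphi\|_2^2<q$. A* row *is a set of $n$ translates of $\varphi$, or of $-\varphi$, with disjoint supports. In each case below, the mixture of the laws $P_g$ tends to $P_0$ in total variation.*

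(i) *The function $g$ is uniform on one row, and $N^q/n\to0$.*

(ii) *There are $M$ pairs of rows, with all supports disjoint. A pair is drawn uniformly, and $g$ is the sum of independent uniform elements of its two rows. Moreover, $(1+N^q/n)^2/M\to0$.*

**5. Proofs of the upper bounds.** Assume first that $1-2\beta<\kappa\le1$, so that $\Lambda(\kappa)<1$. Fix $r$ and $\delta$ with

$$
\Lambda(\kappa)\omega<r<\omega,\qquad 0<10\delta<2r-\omega .
$$

Define $q_1,q_2,q_3$ by

$$
\omega q_1^a=r,\qquad \sqrt2\,\omega q_2^a=2r,\qquad 2d_\beta\,\omega q_3^a=2r .
$$

Then $q_1<1$, $q_2>2q_1$ and $q_2\ge q_3$. Write $\kappa_+=\max(\kappa,0)$ and $\tau=-\kappa/(2\beta-1)$. The choice of $r$ gives

$$
1-2\beta q_1<\kappa,\qquad q_3>1-\kappa_+,\qquad\text{and}\quad q_2>1+\tau\ \text{ if }\kappa\le0. \tag{5.1}
$$

Choose fixed bandwidths $t_-,t_+$ with $b_{t_-}\le\delta$ and $v_{t_+}\le\delta$, and set

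$$
\mathcal H=\{t_-,\ t_+,\ t(1),\ t(q_1),\ t(q_2),\ t(q_3)\}.
$$

Throughout, $N$ is large. In particular, the terms $o(1)$ in Lemma 1 are at most $\delta$.

*Construction of the estimator.* The *active set* of $g\in\mathcal W$ is

$$
A(g)=\{x:\ |g(x)-S_tg(x)|>\delta\ \text{ for some }t\in\mathcal H\}.
$$

For each $t$, apply (4.3) to a maximal $t$-separated subset of $\{|g-S_tg|>\delta\}$. This shows that $A(g)$ is covered by a bounded number of unit arcs, uniformly in $g$ and $N$.

Let $Z_t^g=\hat g_t-S_tg$ be the residual of a candidate $g$. Call $g\in\mathcal W$ *admissible* if, for all $t\in\mathcal H$,

$$
|Z_t^g(x)|\le\delta\qquad\text{when }\operatorname{dist}(x,A(g))\le\rho, \tag{5.2}
$$

$$
|Z_t^g(x)|\le\sqrt{q_1}\,v_t+\delta\qquad\text{when }\operatorname{dist}(x,A(g))\le N^{q_1}, \tag{5.3}
$$

$$
|Z_t^g(x)|\le v_t+\delta\qquad\text{for all }x, \tag{5.4}
$$

$$
|\ell_{xy}Z_t^g|\le v_t(\ell_{xy})+\delta\qquad\text{when }|x-y|\le\rho. \tag{5.5}
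$$

The distance to the empty set is infinite. For the true function, $Z_t^g=Z_t$ and $A(g)$ is nonrandom. The first three conditions involve $O(\rho)$, $O(N^{q_1})$ and $O(N)$ unit arcs, and the fourth involves $O(N\rho)$ pairs of unit arcs. Lemma 5 with $q=0,q_1,1,1$ therefore shows that the true function is admissible with probability tending to one, uniformly on $\mathcal W$.

Define the tube

$$
\mathcal U=\{T:\ \|T-g'\|_\infty\le r+15\delta\ \text{ for every admissible }g'\}.
$$

Let $T^*$ minimize $|T|_\beta$ over $\mathcal U$. There are three exceptional cases: no function is admissible; the infimum is infinite; or $\kappa\le0$ and the infimum exceeds one. In these cases let $T^*$ be a point of $\mathcal W$ nearest to $\hat g_{t(1)}$ in sup-norm. Thus $T^*$ is proper when $\kappa\le0$.

The minimizers exist because the sets $\{\|T\|_\infty\le K,\ |T|_\beta\le K\}$ are compact in sup-norm. The admissible set is compact, and its graph as a function of $(\hat g_t)_{t\in\mathcal H}$ is closed. Hence the minimizers can be selected measurably.

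*Comparison of admissible functions.* Let $g',g''$ be admissible. If $x$ is within $\rho$ of $A(g')$, then (5.2) gives $|g'(x)-\hat g_{t_-}(x)|\le2\delta$. If $x\notin A(g')$, then (5.4) gives $|g'(x)-\hat g_{t_+}(x)|\le3\delta$. Hence

$$
|g'(x)-g''(x)|\le4\delta\quad\text{if $x$ is within $\rho$ of both active sets}, \tag{5.6}
$$

$$
|g'(x)-g''(x)|\le6\delta\quad\text{if $x$ is in neither active set}. \tag{5.7}
$$

These relations give the following dichotomy.

(D) *If $|g'(x)-g''(x)|>6\delta$, then $x$ lies in one of the sets $A(g')$, $A(g'')$ and is at distance greater than $\rho$ from the other.*

Next, $g'-g''=(g'-S_tg')-(g''-S_tg'')+Z_t^{g''}-Z_t^{g'}$. So for $x\in A(g')\setminus A(g'')$ and $t\in\mathcal H$,

$$
\big|(g'-g'')(x)-(g'-S_tg')(x)-Z_t^{g''}(x)\big|\le2\delta. \tag{5.8}
$$

Take $t=t(1)$ and use (D), (5.4) and Lemma 1. This yields

$$
\|g'-g''\|_\infty\le\omega+4\delta. \tag{5.9}
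$$

*Conflicts.* From now on $g$ is the true function, and we work on the event that it is admissible. Let $\overline u$ and $\underline u$ be the upper and lower envelopes of the differences $\Delta=g'-g$, with $g'$ admissible. They are continuous, since these differences are equicontinuous.

By (5.9), Lemma 4 applies with $r'=r+13\delta$ in place of $r$. It gives a function $w$ such that

$$
\|g+w-g'\|_\infty\le r+14\delta\ \text{ for all admissible }g',\qquad |w|_\beta^2\le C\Gamma. \tag{5.10}
$$

PROPOSITION 1. *There is $\kappa'<\kappa$ such that, with probability tending to one uniformly on $\mathcal W$,*

$$
\Gamma\le N^{\kappa'}\ \ \text{if }\kappa>0,\qquad 
\Gamma\le N^{\kappa'}+C\rho^{1-2\beta}\,\mathbf 1\{A(g)\neq\varnothing\}\ \ \text{if }\kappa\le0 .
$$

PROOF. Each difference satisfies $\|\Delta-S_{t_-}\Delta\|_\infty\le2\delta$. By (4.5) and (5.9), there is $c_0>0$ such that $|\Delta(x)-\Delta(y)|\le5\delta$ whenever $|x-y|\le c_0$. For such points $\overline u(x)-\underline u(y)\le\omega+9\delta<2r'$. Hence every conflict is longer than $c_0$, and a unit arc meets only a bounded number of disjoint conflicts.

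For a conflict with endpoints $x,y$, there are admissible $g',g''$ such that $\Delta'=g'-g$ and $\Delta''=g''-g$ satisfy

$$
\Delta'(x)-\Delta''(y)>2r'. \tag{5.11}
$$

By (5.9), both $\Delta'(x)$ and $-\Delta''(y)$ exceed $6\delta$. Thus (D) applies to $(g,g')$ at $x$ and to $(g,g'')$ at $y$. We split a family of disjoint conflicts into three groups.

(a) *An endpoint lies in $A(g)$.* There are $O(1)$ such conflicts, and they contribute $O(1)$ to the sum defining $\Gamma$. Suppose that $\kappa\le0$. We claim that each of them is longer than $\rho$, so that they contribute $O(\rho^{1-2\beta})$.

Assume that $|x-y|\le\rho$. By (D), both $x$ and $y$ lie in $A(g)$. Moreover $\operatorname{dist}(x,A(g'))>\rho$ and $y\notin A(g'')$. Thus $x,y\notin A(g')$, and (5.7) gives $|\Delta'(y)-\Delta''(y)|\le6\delta$. Apply (5.8) to the pair $(g,g')$ at both points, with $t=t(1)$. By (5.5) and Lemma 1,

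$$
2r'-6\delta<\ell_{xy}\Delta'\le b_t(\ell_{xy})+v_t(\ell_{xy})+5\delta\le2d_\beta\,\omega+6\delta .
$$

This contradicts $r>d_\beta\,\omega$ and proves the claim.

(b) *The length exceeds $N^{q_1}$.* There are at most $N^{1-q_1}$ such conflicts. They contribute at most $N^{1-2\beta q_1}$, and the exponent is less than $\kappa$ by (5.1).

(c) *The length is at most $N^{q_1}$, and $x,y\notin A(g)$.* By (D), $x\in A(g')$ and $y\in A(g'')$. We may assume that $\Delta'(x)>r'$. Otherwise exchange $(x,g')$ with $(y,g'')$ and reverse signs.

We first show that $x\in A(g'')$. With $t=t(q_1)$, (5.8) and Lemma 1 give

$$
Z_t(x)>r'-b_t-2\delta\ge\sqrt{q_1}\,v_t+10\delta .
$$

If $x\notin A(g'')$, then (5.7) gives $|S_t\Delta''(x)|\le|\Delta''(x)|+2\delta\le8\delta$. Therefore

$$
Z_t^{g''}(x)=Z_t(x)-S_t\Delta''(x)>\sqrt{q_1}\,v_t+2\delta .
$$

This violates (5.3), because $y\in A(g'')$.

So $x,y\in A(g'')\setminus A(g)$. By (5.6) and (5.11), $\ell_{xy}\Delta''>2r'-4\delta$. By (5.8), $\ell_{xy}Z_t>2r'-8\delta-b_t(\ell_{xy})$ for every $t\in\mathcal H$. Lemma 1 now yields

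$$
|\ell_{xy}Z_{t(q)}|>\sqrt q\,v_{t(q)}(\ell_{xy})+\delta \tag{5.12}
$$

with $q=q_3$. If $|x-y|>\rho$, it also yields (5.12) with $q=q_2$. These events involve only the noise.

Partition $\mathbb T$ into $\lceil N\rceil$ equal cells. Let $n_0$ count the pairs of cells containing points with $|x-y|\le\rho$ that satisfy (5.12) for $q_3$. For $s\ge1$, let $n(s)$ count those containing points with $\rho<|x-y|\le s$ that satisfy (5.12) for $q_2$. By Lemma 5,

$$
En_0\le C\rho N^{1-q_3},\qquad En(s)\le CsN^{1-q_2}.
$$

For every family of disjoint conflicts, group (c) contributes at most

$$
Cn_0+C\sum_{s=2^j,\ 1\le s\le2N^{q_1}}s^{1-2\beta}n(s). \tag{5.13}
$$

The sum has $O(\log N)$ terms. The term with $s=N^\gamma$ has expectation at most $CN^{F(\gamma)}$, where

$$
F(\gamma)=1-q_2+(2-2\beta)\gamma .
$$

The function $F$ is affine, and $F(q_1)<1-2\beta q_1<\kappa$.

If $\kappa>0$, then $F(0)\le1-q_3<\kappa$. Markov's inequality bounds (5.13) by a power of $N$ with exponent less than $\kappa$, with probability tending to one.

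If $\kappa\le0$, choose $\tau'\in(\tau,q_2-1)$. Since $q_3>1$, we have $n_0=n(N^{\tau'})=0$ with probability tending to one. Only the terms with $s>N^{\tau'}$ remain, and $F(\tau')<-(2\beta-1)\tau'<\kappa$. Markov's inequality applies again.

Adding the three groups, and taking $\kappa'$ close enough to $\kappa$, proves the proposition. □

PROOF OF THEOREM 2(i). Work on the event of Proposition 1. If $\kappa>0$, then $g+w\in\mathcal U$, so

$$
|T^*|_\beta\le|g|_\beta+CN^{\kappa'/2},\qquad \|T^*-g\|_\infty\le r+15\delta. \tag{5.14}
$$

Let $\kappa\le0$, so that $|w|_\beta=o(1)$. Suppose that an admissible $g'$ has $A(g')\ne\varnothing$. By (4.4), $|S_tg'|_\beta\le|g'|_\beta-c$ for some $t\in\mathcal H$. Put

$$
g^\circ=(1-\theta)g+\theta S_tg'.
$$

By (5.9), a small fixed $\theta>0$ ensures that $\|g^\circ-g\|_\infty\le\delta$. Then $g^\circ+w\in\mathcal U$ by (5.10), and for large $N$

$$
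|g^\circ+w|_\beta\le(1-\theta)|g|_\beta+\theta|g'|_\beta-\theta c+o(1)\le\max(|g|_\beta,|g'|_\beta). \tag{5.15}
$$

If $A(g)\ne\varnothing$, take $g'=g$. The minimum over $\mathcal U$ is then at most $|g|_\beta$.

If $A(g)=\varnothing$, the function $g+w$ shows that the minimum is at most $|g|_\beta+CN^{\kappa'/2}$. The minimum is also at most one. Indeed, either (5.15) applies to some $g'$, or all admissible functions have empty active sets, in which case $g\in\mathcal U$ by (5.7).

Thus no exceptional case occurs, and (5.14) holds for $\kappa\le0$ as well. In particular, $T^*$ has roughness at most $\kappa$.

By (5.4), every admissible function is at bounded distance from $\hat g_{t(1)}$. Hence, on the whole sample space,

$$
\|T^*-g\|_\infty\le C+2\|Z_{t(1)}\|_\infty .
$$

Lemma 5, (5.14) and the Cauchy–Schwarz inequality now give, for every $p>0$,

$$
\limsup_{N\to\infty}\ \sup_{g\in\mathcal W}\big(E_g\|T^*-g\|_\infty^p\big)^{1/p}\le r+15\delta .
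$$

For $\kappa>1$, use the estimator built for $\kappa=1$.

For $\kappa\le1-2\beta$, define admissibility with any $r\in(\omega/2,\omega)$. Let $T^*$ be an admissible function of least seminorm, or the projection above if none exists. This estimator is proper. When $g$ is admissible, $|T^*|_\beta\le|g|_\beta$, and $\|T^*-g\|_\infty\le\omega+4\delta$ by (5.9). The same moment bound applies.

In all cases, for each integer $j$ we have a family whose normalized risk $\psi_\varepsilon^{-1}\mathcal R_j$ is at most $\Lambda(\kappa)+1/j$, and for which the supremum in Definition 2 is at most $1/j$, for all $\varepsilon\le\varepsilon_j$. We may assume $\varepsilon_j\downarrow0$. Use the $j$th family on $(\varepsilon_{j+1},\varepsilon_j]$. Since $\mathcal R_p$ is nondecreasing in $p$, this proves (i). □

**6. Proofs of the lower bounds.** It suffices to treat $p=1$. Put $R_N=\sup_{\mathcal W}E_g\|T-g\|_\infty$. Pass to a sequence along which $R_N$ tends to its lower limit $R$, which we may assume finite.

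*No restriction.* This is the bound (3.8) of Tsybakov (1998), and we recall the argument. Take $q<1$ and $\varphi$ from Lemma 6. Let $Q$ be the mixture over a row of $n\asymp N$ translates of $\varphi$. With $U=\min(\|T\|_\infty,\varphi(0))$, we have $R_N\ge E_0U$ and $R_N\ge E_Q(\varphi(0)-U)$. Lemma 7(i) gives $2R\ge\varphi(0)$. Hence $R\ge\omega/2$.

For the other bounds we may assume $1-2\beta\le\kappa<1$, since the restriction becomes stronger as $\kappa$ decreases. Fix $K>R$ and a small $\delta>0$, and let

$$
\Omega=\big\{\|T\|_\infty\le K,\ \ |T|_\beta\le L^{-1}\varepsilon^{-\kappa/2\beta}\big\}.
$$

Then $P_0(\Omega)\ge1-R/K-o(1)$. Consider any disjoint arcs of common length $H=o(N)$. By Lemma 3, on $\Omega$,

$$
\#\{I:\ \operatorname{osc}_IT\ge\delta\}\le N^{\kappa+o(1)}H^{2\beta-1}. \tag{6.1}
$$

*An isolated peak.* Let $0<q<q'<(1-\kappa)/2\beta$. Take $M=\lfloor N/H\rfloor$ disjoint arcs of length $H=N^{q'}$. The right side of (6.1) is $o(M)$. By averaging, some nonrandom arc $I$ satisfies

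$$
P_0(\operatorname{osc}_IT<\delta)\ge1-R/K-o(1).
$$

Take $\varphi$ from Lemma 6. Let $Q^\pm$ be the mixtures over rows of $n\asymp H$ translates of $\pm\varphi$ supported in $I$. Both tend to $P_0$ by Lemma 7(i).

For the positive translates, the error is at least $\varphi(0)-\max_IT$. For the negative ones, it is at least $\varphi(0)+\min_IT$. Let $U^+$ and $U^-$ be these quantities truncated to $[0,2\varphi(0)]$. On $\{\operatorname{osc}_IT<\delta\}$ their sum is at least $2\varphi(0)-\delta$. Consequently,

$$
2R_N\ge E_{Q^+}U^++E_{Q^-}U^-\ge(2\varphi(0)-\delta)(1-R/K)-o(1).
$$

Let $N\to\infty$. Then let $K\to\infty$, $\delta,\eta\to0$ and $q\uparrow(1-\kappa)/2\beta$. We obtain

$$
R\ge\omega\Big(\frac{1-\kappa}{2\beta}\Big)^a. \tag{6.2}
$$

*A peak next to a trough.* Let $0<q<q'<1-\kappa_+$, and take $\varphi^\circ$ from Lemma 6. Choose on the order of $N$ disjoint cells of fixed length, each long enough to contain the support of $\varphi^\circ$. Arrange them in $M\asymp N^{1-q'}$ groups of $\lceil N^{q'}\rceil$ cells.

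By (6.1), on $\Omega$ only $o(M)$ cells have oscillation at least $\delta$. Thus there is a nonrandom group such that, with $P_0$-probability at least $1-R/K-o(1)$, $T$ oscillates by less than $\delta$ on every cell of the group. On this event,

$$
\|T-g\|_\infty\ge(\operatorname{osc}_{\mathbb R}\varphi^\circ-\delta)/2
$$

for every translate $g$ of $\varphi^\circ$ supported in one of these cells. Take one translate per cell and apply Lemma 7(i). Passing to the limit as before gives

$$
R\ge d_\beta\,\omega\,(1-\kappa_+)^a. \tag{6.3}
$$

*A peak and a distant trough.* Let $\kappa<0$ and $0<\tau'<\tau=-\kappa/(2\beta-1)$. Choose $q$ with $0<2q<1+\tau'$. Apply Lemma 6 with $2q$ in place of $q$, and divide the resulting function by $\sqrt2$. This gives $\varphi$ with

$$
\|\varphi\|_2^2<q,\qquad |\varphi|_\beta^2<1/2,\qquad \varphi(0)>\omega(2q)^a/\sqrt2-\eta .
$$

Take $M\asymp N^{1-\tau'}$ disjoint arcs of length $H=N^{\tau'}$. In each arc, place a row of $n\asymp H$ translates of $\varphi$ in the first third, and a row of $n$ translates of $-\varphi$ in the last third. By Lemma 6, the sum of one element from each of these two rows belongs to $\mathcal W$ for large $N$. Moreover,

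$$
(1+N^q/n)^2/M\le C\big(N^{\tau'-1}+N^{2q-1-\tau'}\big)\to0 ,
$$

so Lemma 7(ii) applies.

The right side of (6.1) now tends to zero. On $\Omega$, therefore, $T$ oscillates by less than $\delta$ on every one of the $M$ arcs. Its error is then at least $\varphi(0)-\delta/2$ for every function in the mixture. Passing to the limit gives

$$
R\ge\frac{\omega}{\sqrt2}\,(1+\tau)^a. \tag{6.4}
$$

The bounds (6.2)–(6.4), together with $R\ge\omega/2$, yield $R\ge\Lambda(\kappa)\omega$. This proves Theorem 2(ii). □

## APPENDIX

PROOF OF LEMMA 3. Choose $D\ge1$ with $K\varpi(1/D)\le\delta/2$, and put $t=DH$. Then $t\le N$ if $c\le1/D$. By (4.5), $S_tT$ oscillates by at most $\delta/2$ on each of the arcs. Each arc therefore contains a point where $|T-S_tT|\ge\delta/4$. From these points one can select at least $n/(2D+3)$ at mutual distances at least $t$. Now apply (4.3). □

PROOF OF LEMMA 4. Fix an integer $n\ge(K+r)/\delta$. For $-n\le k<n$, consider the disjoint closed sets

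$$
A_k=\{\overline u-r\ge(k+1)\delta\},\qquad B_k=\{\underline u+r\le k\delta\}.
$$

A *gap* is a component of the complement of $A_k\cup B_k$ with one endpoint in each set. There are finitely many gaps, and each is a conflict. An arc between consecutive gaps meets only one of $A_k$, $B_k$.

Hence there is a smooth $\chi_k:\mathbb T\to[0,1]$, equal to $1$ on $A_k$ and to $0$ on $B_k$, which is constant between gaps. On each gap we take it to be a rescaled or reflected copy of one fixed smooth step, constant near its ends. If $A_k$ or $B_k$ is empty, we take $\chi_k$ constant. Put

$$
w=\delta\Big(-n+\sum_{k=-n}^{n-1}\chi_k\Big).
$$

Counting the indices with $x\in A_k$ and those with $x\in B_k$ gives

$$
\delta\lfloor(\overline u-r)/\delta\rfloor\le w\le\delta\lceil(\underline u+r)/\delta\rceil .
$$

It remains to show that $|\chi_k|_\beta^2\le C\Gamma$. Fix an integer $m>\beta$, and let $\nabla_s^m$ be the $m$th difference with step $s$. By Parseval's identity,

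$$
|\chi_k|_\beta^2=C\int_0^\infty\|\nabla_s^m\chi_k\|_2^2\,s^{-1-2\beta}\,ds .
$$

The set of $x$ for which $[x,x+ms]$ meets a given gap $I$ has measure at most $|I|+ms$. If this segment meets a gap with $|I|\le s$, use $|\nabla_s^m\chi_k(x)|\le2^m$. Otherwise, the bound on the $m$th derivative gives

$$
|\nabla_s^m\chi_k(x)|^2\le C\sum(s/|I|)^{2m},
$$

where the sum is over the gaps that the segment meets. Thus

$$
\|\nabla_s^m\chi_k\|_2^2\le C\sum_I\min\big(s,\ s^{2m}|I|^{1-2m}\big).
$$

Since $1/2<\beta<m$, integration gives $|\chi_k|_\beta^2\le C\sum_I|I|^{1-2\beta}\le C\Gamma$. □

PROOF OF LEMMA 5. For the functionals in question, $v_t(\ell)\le C$. Also, since $4\beta>2$,

$$
v_t^2(\ell_{xy})\le\frac{2|x-y|}{N}\sum\mu_k^2|\xi_k|\le C|x-y| .
$$

Dudley's entropy bound then gives $E\sup|\ell Z_t|\le C\sigma$, the supremum being over $x\in I$, $y\in J$.

Split $I$ and $I\times J$ into a bounded number of pieces, on each of which $\sqrt q\,v_t(\ell)$ varies by at most $\delta/2$. On one piece, let $\bar v$ be the maximum of $v_t(\ell)$, and let $U$ be the supremum of $|\ell Z_t|$. The Gaussian concentration inequality states that

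$$
P(U>EU+s)\le\exp\big(-s^2/(2\sigma^2\bar v^2)\big)=N^{-s^2/\bar v^2}.
$$

For both inequalities see Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1.

For large $N$ we have $EU\le\delta/4$, so we may take $s=\sqrt q\,\bar v+\delta/4$. Then $s^2/\bar v^2\ge q+c\delta^2$. Summing over the pieces proves the first assertion. With $q=1$, it shows that the median of $\|Z_t\|_\infty$ is bounded. Gaussian concentration then bounds all moments. □

PROOF OF LEMMA 6. For a function $F$ on $\mathbb R$, put $J(F)=\|F\|_2^{2a}|F|_\beta^{1-2a}$. The weighted arithmetic–geometric mean inequality gives

$$
G(0)\big(\|F\|_2^2+|F|_\beta^2\big)\ge\omega^2J(F)^2 .
$$

For $F=G$ we have $\|F\|_2^2+|F|_\beta^2=G(0)$, and hence $F(0)\ge\omega J(F)$. For $F=G-G(\cdot-z)$ with $z\ne0$,

$$
F(0)-F(z)=\|F\|_2^2+|F|_\beta^2=2(G(0)-G(z)),
$$

and hence

$$
\operatorname{osc}_{\mathbb R}F\ge\sqrt{2(1-G(z)/G(0))}\ \omega J(F).
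$$

The square root can be made arbitrarily close to $2d_\beta$.

The functional $J$ is homogeneous of degree one and invariant under dilations. We can therefore normalize either function so that $\|F\|_2^2=q$ and $|F|_\beta=1$, and then $J(F)=q^a$. Multiply by a constant slightly less than one, and approximate by an element of $C_c^\infty$ in the Sobolev space $H^\beta(\mathbb R)$. Convergence in this space is uniform. This produces $\varphi$ and $\varphi^\circ$.

For the last assertions, let $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx$. Let $\Phi$ be the inverse Fourier transform of $|\xi|^{2\beta}|\hat\varphi(\xi)|^2$. Then $\Phi(0)=|\varphi|_\beta^2$, and $|\Phi(z)|\le C/(1+z^2)$ for the same reason as in (2.1). By Poisson summation, the Sobolev inner product on $\mathbb T$ of $\varphi(\cdot-x)$ and $\varphi(\cdot-y)$ equals $\sum_j\Phi(x-y+jN)$. Both limits follow. □

PROOF OF LEMMA 7. Let $P_j$ be the law corresponding to one translate, and let $V_j=dP_j/dP_0$. Under $P_0$ these variables are independent. Under $P_j$, $\log V_j$ is normal with mean $\|\varphi\|_2^2\log N$ and variance $2\|\varphi\|_2^2\log N$. Thus $V_j'=V_j\mathbf 1\{V_j\le N^q\}$ satisfies

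$$
E_0V_j'=P_j(V_j\le N^q)\to1,\qquad E_0(V_j')^2\le N^q .
$$

In case (i), the likelihood ratio $V$ of the mixture is an average over a row. In case (ii), it is an average of $M$ independent products of two such averages. Let $V'$ be obtained by replacing each $V_j$ by $V_j'$. Then $E_0|V-V'|=1-E_0V'\to0$. The variance of $V'$ is at most $N^q/n$ in case (i), and at most $(1+N^q/n)^2/M$ in case (ii). Hence $E_0|V-1|\to0$. □
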